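# Monte Carlo Discretization of Distributionally Robust Optimization with Matrix Moment Constraints: Exact Exponential Rate and a Limit Law for Convex Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust optimization (DRO) problem with moment constraints is often solved by restricting the distributions to $N$ randomly drawn points. We determine the asymptotic error of this scheme without a Slater type condition or bounded multipliers. For a compact decision set and an objective continuous in the decision, the discretized optimal value converges almost surely to the value of the DRO over distributions absolutely continuous with respect to the sampling law, and we find the exact exponential rate. For continuous data, we characterize the sampling laws for which this limit is the true value for every objective.

The main result concerns problems that are convex in the decision and have globally subanalytic (for instance semialgebraic) data and a finite limiting value. The sampling law is a subanalytic image of a positive continuous density on a compact subanalytic set. We prove that either the scheme becomes exact after finitely many samples, or the normalized error converges in distribution to a positive random variable with a density. The normalization is a rational power of $N$ up to logarithmic factors. No smoothness, uniqueness, nondegeneracy or existence of multipliers is assumed.

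**Key Words.** Matrix moment constraints, random discretization, large deviations, limit distribution, o-minimal structures

## 1 Introduction

Decisions under uncertainty are usually made with partial knowledge of the underlying distribution, such as its support and estimates of a few moments. Distributionally robust optimization collects all distributions compatible with this knowledge and guards against the worst of them; see Delage and Ye [12] and Wiesemann, Kuhn and Sim [28]. Exact finite reformulations require special structure. When that structure is absent, a common remedy is to replace the support by a random sample.

The problem studied here is

$$\vartheta:=\inf_{x\in X}v(x),\qquad v(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)], \tag{1.1}$$

with ambiguity set

$$\mathcal P:=\left\{P\in\mathscr P(\Xi):\begin{array}{ll}\mathbb E_P[\Psi_i(\xi)]=0,& i=1,\dots,p\\ \mathbb E_P[\Psi_i(\xi)]\preceq0,& i=p+1,\dots,q\end{array}\right\}. \tag{1.2}$$

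Our standing assumptions are as follows. The set $X\subset\mathbb R^n$ is nonempty and compact, $\Xi\subset\mathbb R^k$ is a Borel set, and each $\Psi_i$ is a Borel map into the space $\mathcal S^{n_i}$ of symmetric matrices. Membership of $\mathcal P$ includes integrability of the $\Psi_i$. The function $f:X\times\Xi\to\mathbb R$ is continuous in $x$ and Borel in $\xi$, and $f(x,\cdot)$ is integrable under every $P\in\mathcal P$.

Let $\xi^1,\xi^2,\dots$ be independent samples from a law $\mu$ on $\Xi$, and let $\Xi^N:=\{\xi^1,\dots,\xi^N\}$. The discretized problem is

$$\vartheta_N:=\inf_{x\in X}v_N(x),\qquad v_N(x):=\sup\{\mathbb E_P[f(x,\xi)]:P\in\mathcal P,\ P(\Xi^N)=1\}. \tag{1.3}$$

Xu, Liu and Sun [29, Theorem 3.1] show that, for large $N$,

$$\mathrm{Prob}(|\vartheta_N-\hat\vartheta|\ge\epsilon)\le C(\epsilon)e^{-\beta(\epsilon)N}, \tag{1.4}$$

where $\hat\vartheta$ is the optimal value of the dualized problem and the constants are unspecified. They assume Hölder continuity in $\xi$, uniformly over the multipliers, together with light tails and a lower bound on the mass of small balls, which forces $\Xi$ to be bounded. They leave open whether $\vartheta_N\to\vartheta$ with equality constraints or without the Slater condition.

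Later work made the error bounds explicit. For compact $\Xi$ and Lipschitz data satisfying the Slater condition, Liu, Pichler and Xu [19] bound the error by a multiple of the covering radius of the sample. This is of order $(\log N/N)^{1/k}$ for uniform sampling on a cube. Chen, Sun and Xu [6] and Liu, Yuan and Zhang [20] include equality constraints, and Lei and Mehrotra [18] include chance constraints. For general minimax problems, Mohajerin Esfahani, Sutter and Lygeros [21] turn the feasibility guarantees of [4, 5] into error bounds in the convex case. Ramponi [23] proves consistency under convexity and coercivity. Assif, Chatterjee and Banavar [1] treat nonconvex problems through covering numbers and show that a noncompact decision set can destroy consistency. That obstruction is relevant here, because the multipliers range over a cone.

These results do not give the exact order of the error or its asymptotic distribution. Limit laws for programs with sampled constraints are known when a local structure or a regularly varying model is prescribed, so that a limiting Poisson program can be written down. Examples are the work of Pflug [22], Knight [17], Chernozhukov [7], and Blanchet, Jorritsma and Zwart [2]. In DRO such structure is hard to verify. Worst case distributions need not be unique, the objective is often nonsmooth, and optimal multipliers may not exist.

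Our aim is to obtain exact asymptotics without prescribing the structure of the solution. The contributions are the following.

- Under the standing assumptions alone, $\vartheta_N$ increases almost surely to the value $\vartheta_\mu$ obtained by adding the requirement $P\ll\mu$ to (1.1). We find the exact exponential rate, and hence the best exponent in (1.4) whenever that estimate holds (Theorem 3.1).

- For continuous $\Psi_i$ and nonempty $\mathcal P$, we give a necessary and sufficient condition for $\vartheta_N\to\vartheta$ to hold for all continuous objectives (Theorem 3.2). It covers equality constraints and needs no constraint qualification.

- The main result is Theorem 4.1. For convex problems with subanalytic data, a regular sampling law and finite $\vartheta_\mu$ (Assumption 4.1), either $\vartheta_N=\vartheta_\mu$ eventually, or
$$(\vartheta_\mu-\vartheta_N)/a_N\ \longrightarrow\ W\quad\text{in distribution}. \tag{1.5}$$
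Here $a_N$ is of order $N^{-1/\gamma}$ up to logarithmic factors, $\gamma>0$ is rational, and $W>0$ has a density with $-\log\mathrm{Prob}(W>w)\sim w^\gamma$ as $w\to\infty$. To our knowledge, this is new even for convex minimax problems without moment constraints.

The proof of (1.5) does not construct a limiting program. It shows that, up to a small probability, the event that the error exceeds a given level is decided by boundedly many rounds of conditional sampling. For almost every random seed, o-minimality prevents the outcome from oscillating as $N$ grows.

We use the following notation. Let $\Psi:=(\Psi_1,\dots,\Psi_q)$, with values in $\mathbb Y:=\mathcal S^{n_1}\times\dots\times\mathcal S^{n_q}$, and let $m:=\dim\mathbb Y$. The constraints in (1.2) read $\mathbb E_P[\Psi]\in\mathcal K$ for a closed convex cone $\mathcal K$, whose polar is $\mathcal L:=\{\Lambda\in\mathbb Y:\Lambda_i\succeq0\text{ for }i>p\}$. We put

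$$v_\mu(x):=\sup\{\mathbb E_P[f(x,\xi)]:P\in\mathcal P,\ P\ll\mu\},\qquad\vartheta_\mu:=\inf_{x\in X}v_\mu(x),$$

with $\sup\emptyset=-\infty$. The symbols conv, aff, ri, cl and vol denote convex hull, affine hull, relative interior, closure and Lebesgue measure. Finally, $\mathbb D(A,B):=\sup_{a\in A}\mathrm{dist}(a,B)$.

## 2 Lagrange dual of the discretized problem

### 2.1 Duality for a finite sample

Let $h(x,\Lambda,\xi):=f(x,\xi)-\langle\Lambda,\Psi(\xi)\rangle$. The infimum of $-\langle\Lambda,y\rangle$ over $\Lambda\in\mathcal L$ is $0$ for $y\in\mathcal K$ and $-\infty$ otherwise. The simplex $\Delta_N$ of probability vectors is compact, so the minimax theorem [25, Corollary 37.3.2] gives

$$v_N(x)=\sup_{\theta\in\Delta_N}\inf_{\Lambda\in\mathcal L}\sum_{j=1}^N\theta_jh(x,\Lambda,\xi^j)=\inf_{\Lambda\in\mathcal L}\max_{j\le N}h(x,\Lambda,\xi^j). \tag{2.6}$$

This holds for every sample, even if (1.3) is infeasible or the infimum is not attained. The two discretization schemes of [29] therefore have the same value $\vartheta_N$, and the distribution of $\vartheta_N$ is governed by the solvability of random inequalities.

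### 2.2 Random systems of convex inequalities

Let $Z\subset\mathbb R^d$ be nonempty, closed and convex. Let $g(z,\xi)$ be continuous and convex in $z\in Z$ and Borel in $\xi$. For a finite family $S$ of points, put

$$C(S):=\{z\in Z:g(z,\xi)\le0\text{ for all }\xi\in S\}.$$

When $C(S)\ne\emptyset$, let $z(S)$ be its point of least norm. This point depends measurably on the sample [26, Chapter 14]. Write

$$V(z):=\mu\{\xi:g(z,\xi)>0\},\qquad a:=\inf_{z\in Z}V(z),\qquad\varphi_N:=\mathrm{Prob}(C(\Xi^N)\ne\emptyset).$$

Every $S$ contains a subfamily $S^*$, called a *basis*, with the following property:

- if $C(S)=\emptyset$, then $|S^*|\le d+1$ and $C(S^*)=\emptyset$;
- if $C(S)\ne\emptyset$, then $|S^*|\le d$ and $z(S^*)=z(S)$.

The first case is Helly's theorem. For the second, apply Helly's theorem to the sets $C(\{\xi\})$, $\xi\in S$, together with $\{z\in Z:\|z\|<\|z(S)\|\}$. Any subfamily with empty intersection must include the last set.

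The next lemma collects known arguments. Part (i) is the sampling argument of [4, 15], and the recursion in part (ii) is that of Hayakawa, Lyons and Oberhauser [16, Proposition 10]. We give the proof because our systems may be infeasible or degenerate.

**Lemma 2.1 (Solvability of a sampled system)**

*(i) For $N\ge0$,*
$$0\le\varphi_N-\varphi_{N+1}\le\mathbb E\big[V(z(\Xi^N));\,C(\Xi^N)\ne\emptyset\big]\le\frac{d+1}{N+1}. \tag{2.7}$$

*(ii) For $N\ge d$,*
$$(1-a)^N\le\varphi_N\le\binom Nd(1-a)^{N-d}. \tag{2.8}$$
*If $Na\ge d$, then also*
$$\varphi_N\le e^{2d+1}(Na/d)^de^{-Na}. \tag{2.9}$$

**Proof.** Let $S=(\xi^1,\dots,\xi^{N+1})$, and let $S_{-j}$ be $S$ without its $j$th member.

Part (i). Call $j$ essential if $C(S_{-j})\ne\emptyset$ and $g(z(S_{-j}),\xi^j)>0$. The expectation in (2.7) is the probability that $N+1$ is essential, and this is at least $\varphi_N-\varphi_{N+1}$. An index outside a basis of $S$ is not essential, so there are at most $d+1$ essential indices. Exchangeability gives the last inequality.

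Part (ii). A fixed $z$ lies in $C(\Xi^N)$ with probability $(1-V(z))^N$, which gives the lower bound.

If $C(S)\ne\emptyset$, at least $N+1-d$ indices $j$ satisfy $C(S_{-j})\ne\emptyset$ and $g(z(S_{-j}),\xi^j)\le0$. For each $j$ this event has probability at most $(1-a)\varphi_N$. Hence $(N+1-d)\varphi_{N+1}\le(N+1)(1-a)\varphi_N$, and iteration yields

$$\varphi_N\le\binom Nd\binom{N_0}d^{-1}(1-a)^{N-N_0},\qquad d\le N_0\le N.$$

The choice $N_0=d$ gives (2.8). For (2.9), take $N_0=\lceil d/a\rceil$ and use $\binom Nd\le(eN/d)^d$, $\binom{N_0}d\ge a^{-d}$ and $aN_0\le d+1$. ■

## 3 Convergence analysis of the randomization method

### 3.1 Optimal value and optimal solutions

For $t\in\mathbb R$, define

$$\alpha_x(t):=\inf_{\Lambda\in\mathcal L}\mu\{\xi:h(x,\Lambda,\xi)>t\},\qquad\alpha(t):=\inf_{x\in X}\alpha_x(t). \tag{3.10}$$

The function $\alpha$ is nonincreasing, and we write $\alpha(t+)$ for its right limit. It is the minimal tail probability of [1], applied to the dualized problem, and it is akin to the halfspace depth used in [16].

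**Theorem 3.1 (Limit and exact exponential rate)** *Under the standing assumptions, the following statements are true.*

*(i) $\vartheta_N\uparrow\vartheta_\mu$ with probability one.*

*(ii) For every $t\in\mathbb R$, with $\log0=-\infty$,*
$$\lim_{N\to\infty}\frac1N\log\mathrm{Prob}(\vartheta_N\le t)=\log(1-\alpha(t+)). \tag{3.11}$$
*Moreover, $\alpha(t+)>0$ if and only if $t<\vartheta_\mu$.*

*(iii) Suppose $\vartheta_\mu$ is finite. Then $X^*:=\arg\min_Xv_\mu$ is nonempty and compact. For every $\delta>0$ there are $C,\beta>0$ such that $X^N:=\arg\min_Xv_N$ satisfies $\mathrm{Prob}(\mathbb D(X^N,X^*)\ge\delta)\le Ce^{-\beta N}$ for all $N$.*

**Proof.** Parts (i) and (ii). We divide the argument into four steps.

Step 1 (lower bound in (3.11)). Let $s>t$. By (2.6), $\vartheta_N\le s$ whenever a fixed pair $(x,\Lambda)$ satisfies $h(x,\Lambda,\xi^j)\le s$ for all $j$. Hence

$$\mathrm{Prob}(\vartheta_N\le s)\ge(1-\alpha(s))^N\ge(1-\alpha(t+))^N.$$

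Now let $s\downarrow t$.

Step 2 (upper bound in (3.11)). For a nonempty relatively open set $O\subset X$, the function $f_O(\xi):=\inf_{x\in O}f(x,\xi)$ is finite and Borel. It increases to $f(x,\xi)$ as $O$ shrinks to $x$. So, given $x\in X$, $s<s'$ and $\eta>0$, there is a neighborhood $O$ of $x$ with $\mu\{f(x,\cdot)-f_O>s'-s\}\le\eta$. For this $O$,

$$\mu\{\xi:f_O(\xi)-\langle\Lambda,\Psi(\xi)\rangle>s\}\ge\alpha_x(s')-\eta\qquad\text{for all }\Lambda\in\mathcal L. \tag{3.12}$$

Fix $t<s<s'$ and cover $X$ by $J$ such neighborhoods. If $\vartheta_N\le t$, then by (2.6), for one of these neighborhoods $O$, the system

$$f_O(\xi^j)-\langle\Lambda,\Psi(\xi^j)\rangle\le s,\qquad j=1,\dots,N,$$

has a solution $\Lambda\in\mathcal L$. This system is convex in $\Lambda$, so (2.8) and (3.12) give

$$\mathrm{Prob}(\vartheta_N\le t)\le J\binom Nm(1-\alpha(s')+\eta)^{N-m}.$$

Take logarithms, divide by $N$, and let $N\to\infty$, $\eta\downarrow0$ and $s'\downarrow t$ in turn. This proves (3.11).

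Step 3 ($\alpha(s)>0$ for $s<\vartheta_\mu$). Suppose $v_\mu(x)>s'$. Choose $P\in\mathcal P$ with $P\ll\mu$ and $\mathbb E_P[f(x,\xi)]>s'$. Let $Y$ be the vector $(f(x,\xi),\Psi(\xi))$ minus its mean under $P$, and let $H$ be the smallest linear subspace with $P(Y\in H)=1$.

For a unit vector $c\in H$, the variable $\langle c,Y\rangle$ has mean zero and is not almost surely zero. Thus $P(\langle c,Y\rangle>0)>0$. By Fatou's lemma this probability is lower semicontinuous in $c$, so it has a minimum $\kappa>0$ over the unit sphere of $H$. If $H=\{0\}$, put $\kappa=1$. Projecting onto $H$ shows that $P(\langle c,Y\rangle\ge0)\ge\kappa$ for every $c\in\mathbb R\times\mathbb Y$.

Take $c=(1,-\Lambda)$ with $\Lambda\in\mathcal L$. Since $\mathbb E_P[h(x,\Lambda,\xi)]\ge\mathbb E_P[f(x,\xi)]>s'$, we get $P\{h(x,\Lambda,\cdot)>s'\}\ge\kappa$. Because $P\ll\mu$, sets of $P$-measure at least $\kappa$ have $\mu$-measure bounded away from zero. Hence $\alpha_x(s')>0$.

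Applying (3.12) with $s<s'<v_\mu(x)$ and $\eta=\alpha_x(s')/2$, we obtain

$$v_\mu(x)>s\quad\Longrightarrow\quad\inf_{x'\in O}\alpha_{x'}(s)>0\ \text{ for some neighborhood }O\text{ of }x. \tag{3.13}$$

Compactness of $X$ now gives $\alpha(s)>0$ for all $s<\vartheta_\mu$.

Step 4 ($\vartheta_N\le\vartheta_\mu$ almost surely). Fix $x$, and suppose that $v_N(x)>v_\mu(x)$ with positive probability. Then there are real numbers $s>v_\mu(x)$ and $R$ such that the event

$$\mathcal E:=\Big\{v_N(x)\ge s,\ \max_{j\le N}\big(|f(x,\xi^j)|+\|\Psi(\xi^j)\|\big)\le R\Big\}$$

has positive probability. On $\mathcal E$, let $\theta\in\Delta_N$ be the optimal weight vector of least norm for $v_N(x)$. It is measurable by [26, Chapter 14]. Define the probability measure

$$\bar P(A):=\mathbb E\Big[\sum_j\theta_j\mathbb 1_A(\xi^j)\ \Big|\ \mathcal E\Big].$$

Then $\bar P\le N\mu/\mathrm{Prob}(\mathcal E)$. Also $\mathbb E_{\bar P}[\Psi]\in\mathcal K$, because $\mathcal K$ is closed and convex, and $\mathbb E_{\bar P}[f(x,\xi)]\ge s$. This contradicts $s>v_\mu(x)$. Applying the conclusion along a minimizing sequence for $v_\mu$ gives $\vartheta_N\le\vartheta_\mu$ almost surely.

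For $t<\vartheta_\mu$, Step 3 gives $\alpha(t+)>0$, so $\mathrm{Prob}(\vartheta_N\le t)\to0$. Since $\vartheta_N$ is nondecreasing, (i) follows. For $t\ge\vartheta_\mu$, the probability in (3.11) equals one, so $\alpha(t+)=0$.

Part (iii). If $v_\mu(x)>s$, then (3.13) and part (ii), applied to singletons $\{x'\}$, give $v_\mu(x')\ge s$ for $x'$ near $x$. Hence $v_\mu$ is lower semicontinuous, and $X^*$ is nonempty and compact.

We may assume that the compact set $X_\delta:=\{x\in X:\mathrm{dist}(x,X^*)\ge\delta\}$ is nonempty. Then $\inf_{X_\delta}v_\mu>\vartheta_\mu$. The function $v_N$ is continuous or identically $-\infty$, so $X^N$ is compact. Therefore $\mathbb D(X^N,X^*)\ge\delta$ implies $\inf_{X_\delta}v_N=\vartheta_N$, which is at most $\vartheta_\mu$ almost surely. Apply part (ii) with $X_\delta$ in place of $X$ and $t=\vartheta_\mu$. ■

Two comments relate the theorem to earlier work.

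First, weak duality gives $\vartheta_\mu\le\vartheta\le\hat\vartheta$. For finite $\hat\vartheta$, estimate (1.4) therefore holds for all $\epsilon>0$ if and only if $\vartheta_\mu=\hat\vartheta$. In that case it holds for every exponent below $-\log(1-\alpha((\hat\vartheta-\epsilon)+))$ and for none above it. The inequality $\vartheta_N\le\vartheta$ also shows that the sampled dual, unless it is exact, cannot supply the upper bound suggested in [29] for problems with a duality gap.

Second, Step 1 appears in [1], and for convex problems the exponent can be read off from known bounds such as (2.8). The theorem adds the treatment of nonconvex decisions together with unbounded multipliers, for which the uniform covering numbers of [1] are infinite. It also identifies the limit. The role of absolutely continuous measures is related to the convex cores of Csiszár and Matúš [11].

### 3.2 Conditions for consistency

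We next ask when the limit is $\vartheta$. Assume $\mathcal P\ne\emptyset$ and define the *effective support*

$$\Xi_0:=\{\xi\in\Xi:P(\{\xi\})>0\text{ for some }P\in\mathcal P\}.$$

We use Richter's theorem [24]: the mean of an integrable vector function lies in the convex hull of its range. It implies that $v(x)$ is unchanged if we keep only the finitely supported members of $\mathcal P$, and these are supported on $\Xi_0$. The next lemma is an instance of facial reduction [3].

**Lemma 3.1 (Structure of the effective support)** *If $\mathcal P\neq\emptyset$, then $\Xi_0$ is a Borel set and $F:=\mathrm{conv}\,\Psi(\Xi_0)$ has a point $y_0\in\mathcal K\cap\mathrm{ri}\,F$.*

**Proof.** Let $\mathcal M:=\mathrm{conv}\,\Psi(\Xi)$. By Richter's theorem, $\mathcal M\cap\mathcal K\ne\emptyset$. Pick $y_0\in\mathrm{ri}(\mathcal M\cap\mathcal K)$, and let $F'$ be the face of $\mathcal M$ with $y_0\in\mathrm{ri}\,F'$. Then $\mathcal M\cap\mathcal K\subset F'$ [25, Theorems 18.1 and 18.2].

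If $P\in\mathcal P$ has an atom at $\xi$, then $\mathbb E_P[\Psi]\in F'$ is a convex combination of $\Psi(\xi)$, with positive weight, and a point of $\mathcal M$. Hence $\Psi(\xi)\in F'$. Conversely, if $\Psi(\xi)\in F'$, then $y_0=c\Psi(\xi)+(1-c)y$ for some $c\in(0,1)$ and $y\in F'$, so $\xi\in\Xi_0$.

Since $F'=\mathcal M\cap\mathrm{aff}\,F'$, the set $\Xi_0=\Psi^{-1}(\mathrm{aff}\,F')$ is Borel. Finally, $F'=F$ by [25, Theorem 18.3]. ■

**Theorem 3.2 (Consistency without a constraint qualification)** *Let $\mathcal P\ne\emptyset$, let $\Psi$ be continuous, and let $\xi^1,\xi^2,\dots$ be any sequence in $\Xi$.*

*(i) We have $\vartheta_N\to\vartheta$ for every $f$ that satisfies the standing assumptions and is continuous in $\xi$ if and only if $\{\xi^1,\xi^2,\dots\}\cap\Xi_0$ is dense in $\Xi_0$. Likewise, $\vartheta_\mu=\vartheta$ for every such $f$ if and only if*
$$\mu(O\cap\Xi_0)>0\quad\text{for every open set }O\text{ that meets }\Xi_0. \tag{3.14}$$

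*(ii) Suppose $\Xi_0$ is bounded and, for some $L,\nu>0$,*
$$|f(x,\xi)-f(x,\xi')|+\|\Psi(\xi)-\Psi(\xi')\|\le L\|\xi-\xi'\|^\nu\qquad\text{for all }x\in X,\ \xi,\xi'\in\Xi_0.$$
*Then there are $C,\delta_0>0$, independent of the sequence, such that $0\le v-v_N\le C\delta_N^\nu$ on $X$ whenever $\delta_N:=\mathbb D(\Xi_0,\Xi^N\cap\Xi_0)\le\delta_0$.*

**Proof.** Part (i). Suppose $S:=\{\xi^1,\xi^2,\dots\}\cap\Xi_0$ is dense in $\Xi_0$, and fix $x$. Let $\mathcal G_S$ and $\mathcal G_0$ be the convex hulls of the images of $S$ and $\Xi_0$ under $(f(x,\cdot),\Psi)$. They have the same closure, and hence the same relative interior. By Lemma 3.1 and [25, Theorem 6.6], $(r_0,y_0)\in\mathrm{ri}\,\mathcal G_0$ for some $r_0$.

Let $(r,y)\in\mathcal G_0$ with $y\in\mathcal K$, and let $\theta\in(0,1)$. The point $(1-\theta)(r,y)+\theta(r_0,y_0)$ lies in $\mathrm{ri}\,\mathcal G_0\subset\mathcal G_S$, and its second component lies in $\mathcal K$. So $v_N(x)\ge(1-\theta)r+\theta r_0$ for large $N$. It follows that $v_N(x)\uparrow v(x)$. For $t<\vartheta$, the compact sets $\{v_N\le t\}$ decrease to the empty set and are therefore eventually empty. Thus $\vartheta_N\to\vartheta$.

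Conversely, suppose an open set $O$ meets $\Xi_0$ but not $S$. For $f(x,\xi):=\min\{1,\mathrm{dist}(\xi,\mathbb R^k\setminus O)\}$ we have $\vartheta_N\le0<\vartheta$.

For random samples, (3.14) makes $S$ dense almost surely. If (3.14) fails, a fixed open set meeting $\Xi_0$ almost surely misses $S$. The second assertion now follows from Theorem 3.1(i).

Part (ii). Choose $r>0$ so that $F$ contains the ball of radius $2r$ about $y_0$ in $\mathrm{aff}\,F$. Put $S:=\Xi^N\cap\Xi_0$ and suppose $L\delta_N^\nu\le r$. Every point of $F$ is then within distance $r$ of $\mathrm{conv}\,\Psi(S)$. By separation, $\mathrm{conv}\,\Psi(S)$ contains the ball of radius $r$ about $y_0$ in $\mathrm{aff}\,F$.

Let $P\in\mathcal P$ be finitely supported, and obtain $P'$ by moving each atom to a nearest point of $S$. The vector $b:=\mathbb E_P[\Psi]-\mathbb E_{P'}[\Psi]$ is parallel to $\mathrm{aff}\,F$ and has norm at most $L\delta_N^\nu$. If $b=0$, then $P'\in\mathcal P$. Otherwise take $P''$ on $S$ with $\mathbb E_{P''}[\Psi]=y_0+rb/\|b\|$, and put $\theta:=\|b\|/(r+\|b\|)$. The measure $(1-\theta)P'+\theta P''$ has moment vector $(1-\theta)\mathbb E_P[\Psi]+\theta y_0\in\mathcal K$.

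In both cases we have a member of $\mathcal P$ supported on $S$. Its expectation of $f(x,\cdot)$ is within $L\delta_N^\nu\big(1+L(\mathrm{diam}\,\Xi_0)^\nu/r\big)$ of that under $P$. ■

The Slater type condition of [29, (2.7)] reads $0\in\mathrm{int}(\mathcal M-\mathcal K)$. Under it, for each $\xi$ there are $c>0$ and $y\in\mathcal M$ with $y+c\Psi(\xi)\in\mathcal K$. Hence $\Xi_0=\Xi$, and (3.14) just says that $\mu$ has full support. Part (ii) extends the optimal value bound of [19] to systems without a Slater point.

## 4 Limit distribution of the optimal value

Theorem 3.1 describes errors of a fixed size. We now study the error at the scale on which it typically occurs.

We call a set or function *subanalytic* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. This class contains all semialgebraic sets and functions, and all restrictions to compact boxes of functions analytic near those boxes. We reserve the word *definable* for the larger structure $\mathbb R_{\rm an,exp}$, with real parameters allowed.

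Both classes are closed under first-order constructions, including infima, closures, convex hulls, derivatives and least norm points. We use three facts. The first two are in [14]. The third is due to Comte, Lion and Rolin [10]; see also [9, Theorem 1.3].

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded in any definable family. A definable function on $(0,1)$ is monotone and continuously differentiable on some interval $(0,\epsilon_0)$.
- **(F2)** A positive subanalytic function on $(0,1)$ is asymptotic to $c\epsilon^\gamma$ as $\epsilon\downarrow0$, with $c>0$ and $\gamma$ rational.
- **(F3)** In a subanalytic family of subsets of a cube, the volume is a polynomial in subanalytic functions of the parameters and logarithms of positive such functions. In particular, it is definable.

**Assumption 4.1 (Convex subanalytic problem)**

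(a) *$X$ is convex, and $f(\cdot,\xi)$ is convex for every $\xi$.*

(b) *$X$, $\Xi$, $f$ and $\Psi$ are subanalytic.*

(c) *$\mu$ is the law of $T(\zeta)$. Here $\zeta$ takes values in a compact subanalytic set $D\subset[0,1]^l$ and has a Lebesgue density $\rho$ that is continuous and positive on $D$, and $T:D\to\Xi$ is subanalytic.*

(d) *$\vartheta_\mu$ is finite.*

The density $\rho$ need not be subanalytic, and $f(x,\cdot)$, $\Psi$ and $T$ need not be continuous. Condition (c) thus covers every positive continuous density on a compact subanalytic support. It also allows atoms, singular parts and unbounded laws such as the Cauchy law. Condition (b) covers the moment functions of [12] and probability constraints on semialgebraic sets.

Assumption 4.1 is in force throughout this section. Put $Z:=X\times\mathcal L$ and $d:=n+m$, and let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho$ on $D$. For $z\in Z$ and $\epsilon>0$, define

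$$A(z,\epsilon):=\{u\in D:h(z,T(u))>\vartheta_\mu-\epsilon\},$$

$$\pi(\epsilon):=\alpha(\vartheta_\mu-\epsilon),\qquad\pi^0(\epsilon):=\inf_{z\in Z}\mathrm{vol}\,A(z,\epsilon).$$

The functions $\pi$ and $\pi^0$ are nondecreasing and satisfy $\rho_-\pi^0\le\pi\le\rho_+\pi^0$. They are positive by Theorem 3.1(ii).

We view the samples as points of $D$ and apply Section 2.2 with $g(z,u)=h(z,T(u))-\vartheta_\mu+\epsilon$. The corresponding feasible sets and probabilities are denoted by $C_\epsilon(S)$ and $\varphi_N(\epsilon)$.

### 4.1 The minimal violation probability

**Lemma 4.1 (Order and regular variation)** *The function $\pi^0$ is definable. There are a rational $\gamma\ge0$ and $c_1,c_2>0$ such that, for small $\epsilon$,*

$$c_1\epsilon^\gamma\le\pi^0(\epsilon)\le c_2\epsilon^\gamma|\log\epsilon|^{l-1}. \tag{4.15}$$

*Moreover, $\pi^0(w\epsilon)/\pi^0(\epsilon)\to w^\gamma$ as $\epsilon\downarrow0$, for every $w>0$.*

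**Proof.** Definability follows from (F3). To prove (4.15), we compare the volume with a subanalytic quantity. For a measurable function $\psi:[0,1]\to[0,1]$, let

$$[\psi]:=\sup_{0<s\le1}s\,\mathrm{vol}\{\psi\ge s\}.$$

Let $\omega(s):=s\log(e/s)$, with $\omega(0)=0$. This is a concave increasing map of $[0,1]$ onto itself, and

$$[\psi]\le\int_0^1\psi\le\int_0^1\min\{1,[\psi]/s\}\,ds=\omega([\psi]).$$

Let $I_{l-1}=\psi_{l-1}$ be the length of the section of $A(z,\epsilon)$ over $(u_1,\dots,u_{l-1})$. For $i=l-1,\dots,1$, put

$$I_{i-1}:=\int_0^1I_i\,du_i,\qquad\psi_{i-1}:=[\psi_i],$$

where the bracket is taken in the variable $u_i$. Then $I_0=\mathrm{vol}\,A(z,\epsilon)$. Downward induction and Jensen's inequality give

$$\psi_i\le I_i\le\omega^{\circ(l-1-i)}(\psi_i),$$

where $\omega^{\circ j}$ is the $j$-fold composition. Since $\omega(s)\ge s$, we also have $\omega^{\circ j}(s)\le s\log^j(e/s)$.

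In a subanalytic family of subsets of $[0,1]$, the length is a sum of boundedly many differences of endpoints, so it is subanalytic. Hence each $\psi_i$ is subanalytic in $(z,\epsilon,u_1,\dots,u_i)$, and so is $\psi_*(\epsilon):=\inf_z\psi_0(z,\epsilon)$. Taking infima gives

$$\psi_*\le\pi^0\le\omega^{\circ(l-1)}(\psi_*).$$

In particular, $0<\psi_*\le1$. By (F2), $\psi_*(\epsilon)\sim c\epsilon^\gamma$ with rational $\gamma\ge0$, and (4.15) follows.

Finally, $\epsilon(\pi^0)'(\epsilon)/\pi^0(\epsilon)$ is definable, so it has a limit in the extended real line as $\epsilon\downarrow0$. By l'Hôpital's rule, this limit equals $\lim\log\pi^0(\epsilon)/\log\epsilon=\gamma$. Integrating $(\log\pi^0)'$ from $\epsilon$ to $w\epsilon$ gives the last assertion. ■

### 4.2 Convergence of the probability of solvability

Lemma 2.1 bounds $\varphi_N(\epsilon)$ in terms of $N\pi(\epsilon)$, but it does not prevent $\varphi_N(\epsilon)$ from oscillating when that product is held fixed. The next lemma rules this out and is the central step of the paper. Its exploration procedure adapts an idea from Clarkson's algorithm [8].

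**Lemma 4.2 (Absence of oscillation)** *Let $\lambda$ be a positive definable function on $(0,1)$. Let $\Pi_\epsilon$ be a Poisson process on $D$ with intensity $\lambda(\epsilon)\rho(u)\,du$. Then $\mathrm{Prob}(C_\epsilon(\Pi_\epsilon)\ne\emptyset)$ converges as $\epsilon\downarrow0$.*

**Proof.** We omit $\epsilon$ from the notation where possible.

Step 1 (localization). Fix $M>0$ and let

$$Q:=\mathrm{cl\,conv}\{z\in Z:\lambda\,\mathrm{vol}\,A(z)\le M\}.$$

By (F3), these closed convex subsets of $Z$ form a definable family in $\epsilon$.

If $z$ is a convex combination of $d+1$ points $z^i\in Z$, convexity of $h$ gives $A(z)\subset\bigcup_iA(z^i)$. Also, $z\mapsto\mathrm{vol}\,A(z)$ is lower semicontinuous by Fatou's lemma. Carathéodory's theorem therefore yields

$$\lambda\,\mathrm{vol}\,A(z)\le(d+1)M\qquad\text{for all }z\in Q. \tag{4.16}$$

The number $\mathcal N$ of points of $\Pi$ is Poisson with mean $\lambda$, so $\mathbb E[1/(\mathcal N+1)]\le1/\lambda$. Conditioning on $\mathcal N$ and using (2.7), we get

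$$\mathbb E[V(z(\Pi));\,C(\Pi)\ne\emptyset]\le(d+1)/\lambda.$$

If $C(\Pi)$ is nonempty but misses $Q$, then $V(z(\Pi))>\rho_-M/\lambda$. By Markov's inequality,

$$0\le\mathrm{Prob}(C(\Pi)\ne\emptyset)-\mathrm{Prob}(Q\cap C(\Pi)\ne\emptyset)\le\frac{d+1}{\rho_-M}. \tag{4.17}$$

This bound is uniform in $\epsilon$. It therefore suffices to prove that $\mathrm{Prob}(Q\cap C(\Pi)\ne\emptyset)$ converges for each fixed $M$.

Step 2 (exploration in boundedly many rounds). Put $R_0:=\emptyset$. Round $r=0,1,\dots$ proceeds as follows.

1. If $Q\cap C(\Pi\cap R_r)=\emptyset$, stop and answer *no*.
2. Otherwise, let $z_r$ be the least norm point of this set. Reveal the points of $\Pi$ in $B_r:=A(z_r)\setminus R_r$.
3. If there are none, stop and answer *yes*. Otherwise put $R_{r+1}:=R_r\cup B_r$.

The answer *no* implies $Q\cap C(\Pi)=\emptyset$, and the answer *yes* implies $z_r\in Q\cap C(\Pi)$.

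We claim that the procedure stops by round $d+1$. This is clear if $Q=\emptyset$. Otherwise, let $S^*$ be a basis of $\Pi$ for the system with $Q$ in place of $Z$. Suppose $z_r\in C(S^*)$. Then $Q\cap C(\Pi)$ is nonempty, and its least norm point $z^*$ is also the least norm point of $Q\cap C(S^*)$. Since $\|z_r\|\le\|z^*\|$, we get $z_r=z^*$, and the procedure stops.

Thus, in every round that does not stop, $z_r$ violates the constraint of some point of $S^*$. That point lies in $B_r$. The sets $B_r$ are disjoint and $|S^*|\le d+1$, which proves the claim.

The set $B_r$ is determined by the points revealed before round $r$. Poisson processes are independent on disjoint sets. By induction on $r$, it follows that, given the earlier rounds, $\Pi\setminus R_r$ is Poisson with intensity $\lambda\rho$ on $D\setminus R_r$. In particular, the points revealed in round $r$ are conditionally Poisson with intensity $\lambda\rho$ on $B_r$.

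Step 3 (a common random seed for all $\epsilon$). For a subanalytic set $B\subset D$ of positive volume, let $K_B:(0,1)^l\to D$ be the inverse Rosenblatt transform [27] of the uniform law on $B$. Explicitly, $K_B(b)=(u_1,\dots,u_l)$, where $u_i$ is the lower $b_i$-quantile of the first marginal of the uniform law on the section of $B$ over $(u_1,\dots,u_{i-1})$.

For a null set of $b$, a section of volume zero is met or the resulting point lies outside $B$. For such $b$, let $K_B(b)$ be a fixed point of $D$. The map $K_B$ carries Lebesgue measure to the uniform law on $B$.

The sets $B_r=A(z_r)\setminus\bigcup_{i<r}A(z_i)$ form a subanalytic family when $(\epsilon,z_0,\dots,z_r)$ are regarded as free parameters. So do their sections, cut by coordinate halfspaces. By (F3), both $\mathrm{vol}\,B_r$ and $K_{B_r}(b)$ are definable functions of $(\epsilon,z_0,\dots,z_r,b)$.

Let $\Gamma_0,\dots,\Gamma_{d+1}$ be independent Poisson processes of unit intensity on

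$$(0,1)^l\times(0,(d+1)M)\times(0,\rho_+).$$

We call them the *seed*. The seed is almost surely finite and does not depend on $\epsilon$.

In round $r$, call a point $(b,s,y)\in\Gamma_r$ *proposed* if $s<\lambda\,\mathrm{vol}\,B_r$, and give it the location $K_{B_r}(b)$. Call it *accepted* if, in addition, $y<\rho(K_{B_r}(b))$. By (4.16) and the mapping and thinning properties of Poisson processes, the accepted locations are conditionally Poisson with intensity $\lambda\rho$ on $B_r$.

Now run the procedure of Step 2 with the accepted locations in place of the revealed points. Answer *no* if it has not stopped by round $d+1$. For each $\epsilon$, this simulation has the same law as the original procedure. It therefore answers *yes* with probability $\mathrm{Prob}(Q\cap C(\Pi)\ne\emptyset)$.

Step 4 (the answer stabilizes). We show by induction on $r$ that, for almost every seed, there is an interval $(0,\epsilon_r)$ throughout which one of the following holds:

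- the simulation has stopped before round $r$, always with the same answer;
- the simulation enters round $r$, always with the same previously accepted seed points, and their locations and $z_0,\dots,z_{r-1}$ are definable functions of $\epsilon$.

The second alternative holds trivially for $r=0$, and the first passes from $r$ to $r+1$. So suppose the second holds for $r$.

The finitely many coordinates of the seed serve as real parameters. The emptiness test in round $r$ is thus a definable condition on $\epsilon$, and by (F1) its outcome is constant for small $\epsilon$. If the simulation continues, then $z_r$ is a definable function of $\epsilon$, and so is $\lambda\,\mathrm{vol}\,B_r$. By (F1) again, the set of proposed points of $\Gamma_r$ is constant for small $\epsilon$.

The location of a proposed point $(b,s,y)$ is a definable curve in the compact set $D$. By (F1), it converges to some $\bar u\in D$ as $\epsilon\downarrow0$. This limit is a measurable function of $\Gamma_0,\dots,\Gamma_{r-1}$ and $b$. Given all other seed data, $y$ is uniform on $(0,\rho_+)$, so $y\ne\rho(\bar u)$ almost surely.

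By continuity of $\rho$, the point is then either accepted for all small $\epsilon$ or rejected for all small $\epsilon$. As $\Gamma_r$ is finite, the set of accepted points is constant for small $\epsilon$. If it is empty, the answer is constantly *yes*. Otherwise the second alternative holds for $r+1$, or the answer is constantly *no* when $r=d+1$.

Hence, for almost every seed, the answer is constant for all small $\epsilon$. By dominated convergence, the probability of *yes* converges. Letting $M\to\infty$ in (4.17) completes the proof. ■

### 4.3 The limit law

We can now combine the two lemmas.

**Theorem 4.1 (Limit distribution of the discretization error)** *Under Assumption 4.1, exactly one of the following alternatives occurs.*

*(i) $\pi(0+)>0$. In this case $\vartheta_N=\vartheta_\mu$ for all large $N$ with probability one, and for $N\ge d$,*

$$(1-\pi(0+))^N\le\mathrm{Prob}(\vartheta_N\ne\vartheta_\mu)\le\binom Nd(1-\pi(0+))^{N-d}.$$

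*(ii) $\pi(0+)=0$. In this case $\pi$ is regularly varying at $0$ with a rational index $\gamma>0$, and there are positive sequences $a_N$ with $N\pi(a_N)\to1$. Every such sequence satisfies*

$$c\,(N\log^{l-1}N)^{-1/\gamma}\le a_N\le C\,N^{-1/\gamma} \tag{4.18}$$

*for some $c,C>0$ and all large $N$, and*

$$\frac{\vartheta_\mu-\vartheta_N}{a_N}\longrightarrow W\quad\text{in distribution}.$$

*The limit $W$ takes values in $(0,\infty)$ and has a density. Its tail satisfies*

$$e^{-w^\gamma}\le\mathrm{Prob}(W>w)\le e^{2d+1}(w^\gamma/d)^de^{-w^\gamma}, \tag{4.19}$$

*where the lower bound holds for all $w>0$ and the upper bound for $w^\gamma>d$.*

*If, in addition, $f$ and $\Psi$ are continuous in $\xi$ and (3.14) holds, then $\vartheta_\mu=\vartheta$ in both alternatives.*

**Proof.** Let $\gamma$ be as in Lemma 4.1. By (4.15), $\pi(0+)>0$ if and only if $\gamma=0$. By (2.6),

$$\mathrm{Prob}(\vartheta_\mu-\vartheta_N>\epsilon)\le\varphi_N(\epsilon)\le\mathrm{Prob}(\vartheta_\mu-\vartheta_N\ge\epsilon). \tag{4.20}$$

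Part (i). Since $\vartheta_N\le\vartheta_\mu$ almost surely, (4.20) gives $\mathrm{Prob}(\vartheta_N\ne\vartheta_\mu)=\lim_{\epsilon\downarrow0}\varphi_N(\epsilon)$. The two bounds follow from (2.8) with $a=\pi(\epsilon)$. Finite convergence follows from the monotonicity of $\vartheta_N$.

Part (ii). For $\tau>0$, let $G(\tau)$ be the limit in Lemma 4.2 for the definable function $\lambda=\tau/\pi^0$. Summing (2.7) gives

$$|\varphi_N(\epsilon)-\varphi_{N'}(\epsilon)|\le(d+1)|\log(N'/N)|\qquad\text{for }N,N'\ge1.$$

Suppose $\epsilon_i\to0$ and $N_i\pi^0(\epsilon_i)\to\tau$. Then $\lambda(\epsilon_i)\to\infty$, and the number of points of $\Pi_{\epsilon_i}$ divided by $N_i$ tends to $1$ in probability. The last display therefore yields

$$\varphi_{N_i}(\epsilon_i)\to G(\tau). \tag{4.21}$$

It follows that $G$ is nonincreasing and that $|G(\tau)-G(\tau')|\le(d+1)|\log(\tau'/\tau)|$.

Let $\kappa\in[\rho_-,\rho_+]$ be any accumulation point of $\pi(\epsilon)/\pi^0(\epsilon)$ as $\epsilon\downarrow0$. Apply (4.21), (2.8) and (2.9) along a corresponding sequence. This gives

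$$e^{-\kappa\tau}\le G(\tau)\le e^{2d+1}(\kappa\tau/d)^de^{-\kappa\tau}, \tag{4.22}$$

with the lower bound valid for all $\tau>0$ and the upper bound for $\kappa\tau>d$. Thus $\kappa=-\lim_{\tau\to\infty}\tau^{-1}\log G(\tau)$. The accumulation point is therefore unique, and $\pi\sim\kappa\pi^0$.

By Lemma 4.1, $\pi$ is regularly varying with index $\gamma$. Since $\pi^0$ is continuous near $0$ and tends to $0$, sequences with $N\pi(a_N)\to1$ exist. Any such sequence tends to $0$. Estimate (4.15) first gives $|\log a_N|=O(\log N)$ and then gives (4.18).

For $w>0$, we have $N\pi^0(wa_N)\to w^\gamma/\kappa$, so $\varphi_N(wa_N)\to G(w^\gamma/\kappa)$ by (4.21). For $w'>w$, (4.20) gives

$$\varphi_N(w'a_N)\le\mathrm{Prob}(\vartheta_\mu-\vartheta_N>wa_N)\le\varphi_N(wa_N).$$

Since $G$ is continuous, the middle term converges to $G(w^\gamma/\kappa)$.

This function of $w$ is nonincreasing and locally Lipschitz on $(0,\infty)$. By (4.22), it tends to $1$ as $w\downarrow0$ and to $0$ as $w\to\infty$. It is therefore the tail function of a random variable $W\in(0,\infty)$ with a density, and (4.22) becomes (4.19).

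For the final assertion, Assumption 4.1(d) implies $\mathcal P\ne\emptyset$, so Theorem 3.2(i) applies. ■

Taking $\Psi\equiv0$ gives the same dichotomy for the scenario approximation of $\min_{x\in X}\sup_{\xi\in\Xi}f(x,\xi)$ under Assumption 4.1. Note also that one function governs both regimes. At a fixed distance from $\vartheta_\mu$, $\alpha$ gives the exponential rate. Near $\vartheta_\mu$, it gives the scale of the error and the logarithmic tail of $W$.

## 5 Examples

**Example 5.1 (No Slater point and no optimal multiplier)** Let $X$ be a single point, let $\mu$ be uniform on $\Xi=[-1,1]$, and let $f(\xi)=\xi-\xi^2$. Impose the constraint

$$\mathbb E_P\begin{pmatrix}0&\xi\\ \xi&-1\end{pmatrix}\preceq0.$$

It is equivalent to $\mathbb E_P[\xi]=0$ and has the same degeneracy as the case $\gamma_1=0$ of [29, Example 2.3]. We have $\Xi_0=\Xi$, $\vartheta_\mu=\vartheta=0$ and

$$h(\Lambda,\xi)=(1-2\Lambda_{12})\xi-\xi^2+\Lambda_{22}.$$

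The dual value $0$ is approached with $\Lambda_{12}=1/2$, $\Lambda_{11}=1/(4\Lambda_{22})$ and $\Lambda_{22}\downarrow0$. It is not attained: $h(\Lambda,0)\le0$ forces $\Lambda_{22}=\Lambda_{12}=0$, and then $h(\Lambda,1/2)>0$.

On the real line, $\{h>-\epsilon\}$ is an interval about $0$ whose endpoints have product $-(\epsilon+\Lambda_{22})$. Its intersection with $\Xi$ has length at least $\min\{2\sqrt\epsilon,1\}$. Together with the multipliers above, this gives $\pi(\epsilon)=\sqrt\epsilon$ for $\epsilon\le1/4$. For these $\epsilon$ the exact exponential rate is $-\log(1-\sqrt\epsilon)$. Also $\gamma=1/2$, and we may take $a_N=N^{-2}$.

With probability tending to one there are samples on both sides of $0$. Let $\xi_-<0<\xi_+$ be the nearest ones. Since $(\xi-\xi_-)(\xi-\xi_+)\ge0$ on the sample, $\vartheta_N=\xi_-\xi_+$. Hence $W=4E_1E_2$, with $E_1$ and $E_2$ independent standard exponential variables, and

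$$\mathrm{Prob}(W>w)=\sqrt w\,K_1(\sqrt w),$$

where $K_1$ is the modified Bessel function. This tail is of order $w^{1/4}e^{-\sqrt w}$. So $W$ need not have a Weibull law, and the polynomial factor in (4.19) cannot be replaced by a constant.

**Example 5.2 (An infinite duality gap)** Let $X$ be a single point and let $\mu$ be standard normal on $\Xi=\mathbb R$. Take $f(\xi)=\max\{\xi,0\}^2$ and the constraint $\mathbb E_P[\max\{\xi,0\}]\le0$. Then $\vartheta_\mu=\vartheta=0$, while $\hat\vartheta=+\infty$. We have $\vartheta_N=0$ with probability $1-2^{-N}$. Thus the sampled dual converges to the primal value.

**Example 5.3 (Logarithmic factors occur)** Let $X$ be a single point, let $\Psi\equiv0$, let $\mu$ be uniform on $[0,1]^l$, and let $f(\xi)=-\xi_1\cdots\xi_l$. For $\epsilon<1$,

$$\pi(\epsilon)=\epsilon\sum_{i=0}^{l-1}\frac{|\log\epsilon|^i}{i!}.$$

So $\gamma=1$, and $a_N$ has the order of the lower bound in (4.18). Example 5.1 attains the order of the upper bound.

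**Example 5.4 (Convexity cannot be omitted)** Let $X=\Xi=[0,1]$, $\Psi\equiv0$ and $f(x,\xi)=-|x-\xi|$, with $\mu$ uniform. Assumption 4.1(b)–(d) hold, and $\pi(\epsilon)=\epsilon$ for $\epsilon\le1$. The error is the covering radius of the sample. By the classical theory of maximal spacings [13], its ratio to $\log N/(2N)$ tends to $1$ in probability. The conclusion of Theorem 4.1 therefore fails, although Theorem 3.1 still applies.

## 6 Conclusion

For a compact decision set and an objective continuous in the decision, we identified the almost sure limit and the exact exponential rate of Monte Carlo discretization, with no constraint qualification. For continuous data, the effective support determines whether the limit is the true value for every objective. Under Assumption 4.1, the error either vanishes after finitely many samples or has a nondegenerate limit law, however degenerate the optimization problem may be.

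The proof of Theorem 4.1 establishes the existence and logarithmic tail of $W$, but gives no general formula for its law. It does not cover nonconvex decisions or, in general, Gaussian sampling on an unbounded support. Finding the appropriate normalizations in those cases remains open.
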